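\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\allowdisplaybreaks[4]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\nm}[2]{\lVert#1\rVert_{#2}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ind}{\bm{1}}
\renewcommand{\epsilon}{\varepsilon}

\theoremstyle{plain}
\newtheorem{question}{Question}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title[Least squares over unbounded classes]{Sharp rates for least squares regression with heavy-tailed errors over unbounded classes}
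\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Han and Wellner proved that the least squares estimator (LSE) over a uniformly bounded class with entropy exponent $\alpha\in(0,2)$ converges at the rate $n^{-1/(2+\alpha)}\vee n^{-1/2+1/(2p)}$ when the errors have an $L_{p,1}$ moment. We remove the boundedness assumption. For classes whose envelope has $q\geq 2$ moments we determine the worst-case risk of the LSE up to constants, for all $(\alpha,p,q)$, under uniform and under bracketing entropy, and in both the empirical and the population $L_2$ loss. In each case one further term appears in the rate, and no estimator can avoid it.

With nothing more than a square integrable envelope, the rate in the empirical loss is
\[
n^{-\frac{1}{2+\alpha}}\vee n^{-\frac12+\frac1{2p}}\vee n^{-\frac12+\frac1{p+2}},
\]
so the Gaussian rate needs $4/\alpha$ moments in place of $1+2/\alpha$. Under uniform entropy, the rate for bounded classes persists in the population loss exactly when $q\geq2\min\{p,1+2/\alpha\}$. Under bracketing entropy, no finite $q$ restores the threshold $1+2/\alpha$. The main tool is a multiplier inequality that is normalized by the empirical norm and holds for every deterministic vector of multipliers.
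\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and problems}
Let $X_1,\ldots,X_n$ be i.i.d.\ with law $P$, and suppose that we observe them together with
\begin{equation}\label{eq:model}
Y_i=f_0(X_i)+\xi_i,\qquad 1\leq i\leq n.
\end{equation}
Here $f_0$ lies in a known class $\cF$, and the error vector $\bm\xi=(\xi_1,\ldots,\xi_n)$ is independent of the covariates. A least squares estimator (LSE) is any measurable minimizer $\hat f_n$ of $\sum_i(Y_i-f(X_i))^2$ over $\cF$. The size of $\cG=\cF-f_0$ is usually described by an envelope $G\geq\sup_{g\in\cG}\abs g$ and by one of two entropy conditions with exponent $\alpha\in(0,2)$:
\begin{enumerate}
\item[(U)] $\sup_Q\log\cN(\epsilon\nm{G}{L_2(Q)},\cG,L_2(Q))\leq A\epsilon^{-\alpha}$ for $0<\epsilon\leq1$, where $Q$ ranges over the finitely supported probability measures;
\item[(B)] $\log\cN_{[\,]}(\epsilon,\cG,L_2(P))\leq A\epsilon^{-\alpha}$ for $0<\epsilon\leq1$.
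\end{enumerate}
For bounded classes and light-tailed errors the LSE attains the `Gaussian rate' $n^{-1/(2+\alpha)}$; see \cite{BM,vdG}. Han and Wellner \cite[Theorem 3]{HW} showed that if $G\equiv1$ and the errors are i.i.d.\ and centered with a finite $L_{p,1}$ norm, then $\nm{\hat f_n-f_0}{L_2(P)}=\mathcal O_{\mathbf P}(r_n)$, where
\begin{equation}\label{eq:rn}
r_n= n^{-\frac1{2+\alpha}}\vee n^{-\frac12+\frac1{2p}}.
\end{equation}
Thus $1+2/\alpha$ moments are enough for the Gaussian rate.

This theorem allows heavy tails in the errors but not in the regression functions. It is observed in \cite{HW} that boundedness of the class can be traded for $\nm{\hat f_n}{\infty}=\mathcal O_{\mathbf P}(1)$, and the assumption is presented there mainly as a device of proof. The trade is not available when the fitted functions are themselves unbounded, as in a single-index model with unbounded covariates.

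\begin{question}\label{q:1}
How fast does the LSE converge if we know only that $G\in L_q(P)$ for some $q\geq2$? When does the rate \eqref{eq:rn} survive?
\end{question}

The case $q=2$ amounts to assuming the entropy condition alone: a subset of $L_2(P)$ that satisfies (B) has a square integrable envelope, and such an envelope is the standard companion of (U). We show in Section \ref{sec:lse} that the worst-case risk of the LSE is of exact order $r_n\vee s_n$, with $s_n$ given by the following table.

\begin{center}
\renewcommand{\arraystretch}{2}
\begin{tabular}{c|c|c}
 & empirical loss $L_2(\Prob_n)$ & population loss $L_2(P)$\\ \hline
(U) & $n^{-\frac12+\frac1{p+q}}$ & $n^{-\frac12+\frac1q}$\\ \hline
(B) & $n^{-\frac{p+q-2}{2(p+q)+\alpha(q-2)}}$ & $n^{-\frac{q-2}{2q+\alpha(q-2)}}$
\end{tabular}
\end{center}
\medskip

No logarithmic factors occur, even on the boundaries between regimes. The four problems have the same answer for bounded classes, and they separate when $q$ is finite:
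\begin{itemize}
\item Under (U), the conclusion of \cite{HW} holds as soon as the envelope has $2\min\{p,1+2/\alpha\}$ moments, and this number cannot be lowered.
\item Under (B), for every finite $q$, the Gaussian rate in the empirical loss is guaranteed if and only if $p\geq4/\alpha$. Boundedness is therefore essential for the threshold $1+2/\alpha$.
\item The term $n^{-1/2+1/(2p)}$ was identified in \cite{HW} as a weakness of least squares. The new term $s_n$ is a lower bound for \emph{all} estimators.
\end{itemize}

The analysis starts from the basic inequality. Comparing the residual sums of squares of $\hat f_n$ and $f_0$ gives, for $\hat g=\hat f_n-f_0$,
\begin{equation}\label{eq:basic}
\Prob_n\hat g^2\leq\frac2n\sum_{i=1}^n\xi_i\hat g(X_i).
\end{equation}
The usual next step is to bound the multiplier process on the right over balls of $L_2(P)$. For unbounded classes this cannot give the empirical rates in the table (Section \ref{sec:comparison}). A tall, narrow spike makes the right side of \eqref{eq:basic} large and has negligible $L_2(P)$ norm. The LSE nevertheless rejects it unless it sits on an error of comparable height, because the spike also enlarges the left side.

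\begin{question}\label{q:2}
How large is the multiplier process of an unbounded class when it is measured against the \emph{empirical} norm?
\end{question}

Section \ref{sec:multiplier} answers Question \ref{q:2}, and Section \ref{sec:lse} answers Question \ref{q:1}. Section \ref{sec:sim} treats a single-index model with heavy-tailed covariates. The main steps of the proofs are in Section \ref{sec:proofs}, and the supporting estimates are proved in Section \ref{sec:remaining}.

\subsection{Notation}
We write $\Prob_n$ for the empirical measure of the covariates, $\nm{g}{Q}$ for the $L_2(Q)$ norm and $\nm{g}{P,q}$ for the $L_q(P)$ norm. Covering and bracketing numbers are denoted by $\cN$ and $\cN_{[\,]}$; see \cite{vdVW}. Truncation at level $M$ is $T_Mx=(x\wedge M)\vee(-M)$, and $T_M\cG=\{T_M\circ g:g\in\cG\}$. For a random variable $\xi$ and a vector $\bm\xi\in\R^n$, let
\[
\nm{\xi}{p,1}=\int_0^\infty\Prob(\abs\xi>t)^{1/p}\,dt,\qquad
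\abs{\bm\xi}_{p,1}=\int_0^\infty\Big(\frac{\#\{i:\abs{\xi_i}>t\}}n\Big)^{1/p}dt,
\]
and let $\bar\xi_n=n^{-1}\sum_i\xi_i$. Minkowski's inequality gives $(n^{-1}\sum_i\abs{\xi_i}^p)^{1/p}\leq\abs{\bm\xi}_{p,1}$. If the $\xi_i$ have a common law, Jensen's inequality gives $\E\abs{\bm\xi}_{p,1}\leq\nm{\xi_1}{p,1}$.

Classes are taken to be countable; the results extend by dominated convergence to classes in which every member is the pointwise limit of a sequence from a fixed countable subclass. The $\epsilon_i$ are independent Rademacher signs, independent of everything else. Constants in $\lesssim$ depend only on $(\alpha,p,q,A)$. We put
\[
\gamma=1+2/\alpha>2,\qquad\text{so that}\qquad nr_n^2=n^{1/\gamma}\vee n^{1/p}.
\]

\section{The self-normalized multiplier inequality}\label{sec:multiplier}

The multiplier inequality of \cite{HW} transfers bounds for Rademacher processes at all sample sizes $m\leq n$ to a process with heavy-tailed multipliers. We keep that principle, and group the multipliers according to their size. Normalization by the empirical norm is classical for sub-Gaussian errors \cite{vdG}, and the offset complexities of Liang, Rakhlin and Sridharan \cite{LRS} exploit the empirical quadratic term in a related way. Local maximal inequalities for unbounded classes, localized in $L_2(P)$, are given in \cite{CCK,DLX,vdVW11}. The new step here is to truncate the class, at each observation, at the size of the multiplier attached to that observation.

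\subsection{Upper bound}

\begin{assumption}\label{as:A}
Let $0<\alpha<2$, $2\leq q\leq\infty$ and $A\geq1$. The class $\cG$ contains $0$, has an envelope with $\nm{G}{P,q}\leq1$, and satisfies (U) or (B).
\end{assumption}

For $q<\infty$ and $u\geq0$ define
\begin{equation}\label{eq:sn}
b=\begin{cases}0&\text{under (U)},\\ \alpha(q-2)/2&\text{under (B)},\end{cases}
\qquad s_n(u)=n^{-\frac12+\frac{2+b}{2(u+q+b)}},
\end{equation}
and let $s_n(u)=0$ for $q=\infty$. The two columns of the table are $s_n(p)$ and $s_n(0)$. Set
\[
\delta_n=r_n\vee s_n(p),\qquad\Delta_n=r_n\vee s_n(0),
\]
and note that $\delta_n\leq\Delta_n$.

\begin{theorem}\label{thm:mult}
Suppose that Assumption \ref{as:A} holds and $1\leq p<\infty$. For every $n\geq1$ and every fixed $\bm\xi\in\R^n$,
\begin{equation}\label{eq:mult}
\E\sup_{g\in\cG}\frac{\abs{n^{-1}\sum_{i=1}^n\xi_ig(X_i)}}{\delta_n\vee\nm{g}{\Prob_n}}\lesssim\delta_n\abs{\bm\xi}_{p,1}+\abs{\bar\xi_n}.
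\end{equation}
\end{theorem}

We denote the supremum in \eqref{eq:mult} by $S(\bm\xi)$. Since $\bm\xi$ is fixed, the theorem applies by conditioning to multipliers with any joint law, provided they are independent of the covariates. By Theorem \ref{thm:lower} below, $\delta_n$ cannot be replaced by a sequence of smaller order.

\subsection{Comparison with the multiplier inequality in \cite{HW}}\label{sec:comparison}
The inequality of \cite{HW} does not itself require boundedness. The obstacle lies in the quantity that it estimates. Let $P$ be uniform on $[0,1]$, cut $[0,1/n]$ into many equal intervals $I$, and let $\cG$ consist of $0$ and the functions $n^{1/q}\ind_I$. This class satisfies Assumption \ref{as:A} with (U), because at most $\epsilon^{-2}$ of the intervals can carry more than a fraction $\epsilon^2$ of the $Q$-mass of $[0,1/n]$. Grouping adjacent intervals shows that (B) holds as well. With probability at least $1/e$, exactly one covariate falls in $[0,1/n]$. Hence, for any $\delta>0$ and a sufficiently fine subdivision,
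\[
\E\sup_{g\in\cG:\nm{g}{P}\leq\delta}\Big|\sum_{i=1}^n\epsilon_ig(X_i)\Big|\geq n^{1/q}/e.
\]
An argument that requires this expectation to be of order $n\delta^2$ therefore stops at $\delta=n^{-1/2+1/(2q)}$. For $q=2$ this is $n^{-1/4}$, even with bounded errors, whereas Theorem \ref{thm:mult} reaches $n^{-1/(2+\alpha)}$ once $p\geq4/\alpha$.

\section{Nonparametric regression: least squares estimation}\label{sec:lse}

The theorem of \cite{HW} has been extended in several directions. Han and Wellner \cite{HW18} obtain faster rates when the local envelopes of the class are small. Kuchibhotla and Patra \cite{KP} combine local envelopes with entropy conditions and allow heteroscedastic errors. Both papers require the class, or at least the estimator, to be bounded. Ding, Li and Xue \cite{DLX} cover infinite variance and non-Donsker classes, up to logarithms, under a sup-norm entropy condition, which makes $\cF-\cF$ bounded; they also give a rate for unbounded set-structured models.

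Mendelson \cite{Men15,Men16} treats unbounded classes under small-ball or sub-Gaussian assumptions, and in \cite{Men26} he analyses a tournament procedure under an $L_4$--$L_2$ norm equivalence. None of these assumptions follows from (U) or (B). His lower bound on the empirical norm for bounded subsets of $L_q$ \cite{Men17} is closer to our setting. For Rademacher averages of order $\sqrt n\,r^{1-\alpha/2}$, its critical radius is the entry of our table for (B) and the population loss. To our knowledge, matching bounds on the risk of the LSE in terms of $(\alpha,p,q)$ were not known for finite $q$.

\subsection{Upper bound for the convergence rates of the LSE}

\begin{theorem}\label{thm:upper}
Consider the model \eqref{eq:model}, where $\cF-f_0$ satisfies Assumption \ref{as:A} and $\bm\xi$ is any random vector independent of $(X_1,\ldots,X_n)$. Let $1\leq p<\infty$ and $\sigma=1+\E\abs{\bm\xi}_{p,1}$. For every $n\geq1$, every LSE satisfies
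\begin{align}
\E\nm{\hat f_n-f_0}{L_2(\Prob_n)}+\E\nm{\hat f_n-f_0}{L_1(P)}&\lesssim\sigma\delta_n+\E\abs{\bar\xi_n},\label{eq:emp}\\
\E\nm{\hat f_n-f_0}{L_2(P)}&\lesssim\sigma\Delta_n+\E\abs{\bar\xi_n}.\label{eq:pop}
\end{align}
If the errors are independent with mean zero, the term $\E\abs{\bar\xi_n}$ may be dropped from both bounds. If $P(f-f_0)=0$ for all $f\in\cF$, it may be dropped from \eqref{eq:pop} whatever the law of $\bm\xi$.
\end{theorem}

For identically distributed errors, $\sigma\leq1+\nm{\xi_1}{p,1}$. The case $q=\infty$ thus contains Theorem 3 of \cite{HW}, including its version for dependent errors and centered classes. It also gives that theorem in expectation for all $p\geq1$; in \cite{HW} the bound in expectation needs i.i.d.\ errors and $p\geq2$. The normalization $\nm{G}{P,q}\leq1$ can always be arranged by rescaling the model. At the other endpoint $q=2$ we have $b=0$ under both entropy conditions, which gives the following.

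\begin{corollary}\label{cor:q2}
Suppose that $\cF-f_0$ has a square integrable envelope and satisfies (U) or (B), and that the errors are i.i.d.\ with mean zero and $\nm{\xi_1}{p,1}<\infty$. Then the risk of the LSE, both in $L_2(\Prob_n)$ and in $L_1(P)$, is at most a constant multiple of
\[
\begin{cases}
n^{-1/2+1/(2p)},&1\leq p\leq2,\\
n^{-1/2+1/(p+2)},&2\leq p\leq4/\alpha,\\
n^{-1/(2+\alpha)},&p\geq4/\alpha.
\end{cases}
\]
\end{corollary}

\subsection{Lower bound for the convergence rates}
Let $P$ be uniform on $[0,1]$. Fix $(\alpha,p,q)$ and one of the conditions (U), (B). A class $\cF$ and an error law form an \emph{admissible pair} if $\cF-f_0$ satisfies Assumption \ref{as:A} with the chosen condition for every $f_0\in\cF$, and the errors are i.i.d.\ and symmetric with $\nm{\xi_1}{p,1}\leq1$.

\begin{theorem}\label{thm:lower}
There are constants $A=A(\alpha)$ and $c=c(p)>0$ such that, for every $n\geq2$, each of the following holds for some admissible pair with $\cF$ finite. The infima are over all estimators.
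\begin{enumerate}
\item[(a)] $\inf_{\tilde f}\max_{f_0\in\cF}\E\nm{\tilde f-f_0}{L_2(\Prob_n)}\geq c\,\big(n^{-1/(2+\alpha)}\vee s_n(p)\big)$.
\item[(b)] $\inf_{\tilde f}\max_{f_0\in\cF}\E\nm{\tilde f-f_0}{L_2(P)}\geq c\,\big(n^{-1/(2+\alpha)}\vee s_n(0)\big)$.
\item[(c)] At $f_0=0\in\cF$, every LSE has risk at least $c\,n^{-1/2+1/(2p)}$ in both losses.
\end{enumerate}
Consequently, the largest risk of the LSE over admissible pairs and $f_0\in\cF$ is of exact order $\delta_n$ in $L_2(\Prob_n)$, and of exact order $\Delta_n$ in $L_2(P)$.
\end{theorem}

The term $n^{-1/(2+\alpha)}$ is classical, and (c) uses a variant of the interval indicators of \cite{HW}. The new content is the term $s_n$. In (b) the sample may miss a spike of $f_0$ altogether. In (a) the spike is observed, but it cannot be told apart from a large error.

\begin{remark}
As in \cite{HW}, the hard pairs depend on $n$. In (a) and (b) one can use a single countable class and a single error law, at the price of a prescribed factor $\eta_n\to0$ and of passing to a subsequence. Choose $n_l\uparrow\infty$ with $\eta_{n_l}\leq4^{-l}$, and let $\cF_l$, $G_l$, $\xi^{(l)}$ be the class, envelope and error constructed for $n_l$. They satisfy $0\leq f\leq G_l$ for $f\in\cF_l$. Put
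\[
\cF=\bigcup_{l\geq1}4^{-l}\cF_l,\qquad G=\sum_{l\geq1}2^{-l}G_l,\qquad\xi=\sum_{l\geq1}4^{-l}\xi^{(l)},
\]
with independent summands, and discard the null set $\{G=\infty\}$. All classes with $2^{-l}\leq\epsilon$ lie in the bracket $[0,\epsilon G]$, so the pair is admissible with a larger $A$. Our lower bounds are bounds on Bayes risks, which additional independent noise cannot reduce. At $n=n_l$ they therefore hold with the extra factor $4^{-l}\geq\eta_{n_l}$.
\end{remark}

\subsection{Some positive and negative implications for the LSE}
The following statements are obtained by comparing exponents. They concern finite $q$ and the worst case over admissible pairs; a particular class may behave better.

\medskip
\noindent\textbf{(Positive implications).}
Under (U), the rate $r_n$ holds in the population loss if and only if $q\geq2(p\wedge\gamma)$. It holds in the empirical loss if and only if $p+q\geq2(p\wedge\gamma)$, so surplus moments of the errors can make up for missing moments of the envelope. Under (B) with $p<\gamma$, the rate $r_n$ holds in the population loss if and only if
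\[
q\geq2+\frac{4(p-1)}{2-\alpha(p-1)}.
\]
Under either condition, $s_n(p)\geq n^{-1/2+1/(2p)}$ when $q\leq p$, and $s_n(0)\geq n^{-1/2+1/(2p)}$ when $q\leq2p$. In these ranges no robust procedure has a better worst-case rate than the LSE in the corresponding loss. For the empirical loss this includes all $p\geq2$ in Corollary \ref{cor:q2}.

\medskip
\noindent\textbf{(Negative implications).}
Under (B) we have $b\gamma=q+b-2$. Hence $s_n(u)\leq n^{-1/(2+\alpha)}$ if and only if $u\geq4/\alpha$, regardless of $q$. For $1+2/\alpha\leq p<4/\alpha$, a bounded envelope thus guarantees the Gaussian rate in the empirical loss, and no single finite moment of the envelope does. In the population loss the Gaussian rate fails under (B) even without noise. For $q=2$ we have $\Delta_n=1$, so no estimator has a uniform rate in $L_2(P)$. This is why the out-of-sample bound in Corollary \ref{cor:q2} is stated in $L_1(P)$.

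\section{Single-index regression with heavy-tailed covariates}\label{sec:sim}

Let the covariates take values in $\R^d$, with $d$ fixed, and let
\[
\cF=\{x\mapsto\phi(\theta^\top x):\abs\theta\leq1,\ \phi\text{ is $1$-Lipschitz},\ \abs{\phi(0)}\leq1\}.
\]
When $P$ has unbounded support, this class has no bounded envelope and its sup-norm entropy is infinite. We assume neither a density nor a small-ball property for $P$.

\begin{corollary}
Let the errors be i.i.d.\ with mean zero and $\nm{\xi_1}{p,1}<\infty$ for some $p\geq3$. If $\E\abs{X_1}^\kappa<\infty$ for some $\kappa>2\vee(6-p)$, the risk of the LSE over $\cF$ is $\mathcal O(n^{-1/3})$ in $L_2(\Prob_n)$ and in $L_1(P)$. If $\kappa>6$, the same holds in $L_2(P)$.
\end{corollary}

\begin{proof}
Take $q=2\vee(6-p)$ for the first claim and $q=6$ for the second. Choose $\eta>0$ with $q(1+\eta)\leq\kappa$, and let $G(x)=2(1+\abs x)^{1+\eta}$. On the set $\{z:2^j\leq1+\abs z<2^{j+1}\}$ the links $\phi$ are bounded by $2^{j+1}$. The usual grid construction approximates them there to within $\epsilon2^{j(1+\eta)}$ by at most $\exp(C2^{-j\eta}/\epsilon)$ functions, and by the zero function alone once $\epsilon2^{j\eta}\geq2$. Taking products over $j\geq0$ gives $\exp(C_\eta/\epsilon)$ functions that approximate every link to within $\epsilon(1+\abs z)^{1+\eta}$. Together with an $\epsilon$-net for $\theta$, they approximate every $f\in\cF$ pointwise to within $\epsilon G$. So (U) holds with $\alpha=1$ and $G\in L_q(P)$, and Theorem \ref{thm:upper} applies after rescaling.
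\end{proof}

\section{Proofs for the main results: main steps}\label{sec:proofs}

\subsection{Preliminaries}
We use three elementary stability properties.
\begin{itemize}
\item If $\varphi$ is $1$-Lipschitz and $\varphi(0)=0$, then $\varphi\circ\cG$ satisfies the same entropy condition as $\cG$, with the same $A$ and $G$.
\item Under (U), the class $\{g\ind_E:g\in\cG\}$ satisfies (U) with envelope $G\ind_E$, for any measurable set $E$. To see this, apply (U) to $Q(\cdot\,|\,E)$.
\item The star hull $\{\lambda g:g\in\cG,\ \lambda\in[0,1]\cap\mathbb Q\}$ satisfies Assumption \ref{as:A} with a larger $A$. To see this, place $\lambda$ on a grid of mesh $\epsilon$, which changes $\lambda g$ by at most $\epsilon G$.
\end{itemize}
For a class $\cH\ni0$ let $\cH(r)=\{h\in\cH:\nm hP\leq r\}$ and
\[
R_m(\cH,r)=\E\sup_{h\in\cH(r)}\Big|\sum_{i=1}^m\epsilon_ih(X_i)\Big|,\qquad
K_m(\cH,r)=\E\sup_{h\in\cH(r)}\abs{(\Prob_m-P)h^2}.
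\]
Symmetrization and contraction \cite[Chapters 4 and 6]{LT} give
\begin{align}
\E\sup_{h\in\cH(r)}\Big|\sum_{i=1}^mc_i(h(X_i)-Ph)\Big|&\leq2\max_i\abs{c_i}\,R_m(\cH,r),\label{eq:sym}\\
K_m(\cH,r)&\leq8MR_m(\cH,r)/m,\label{eq:con}
\end{align}
the first for real constants $c_i$ and the second for classes bounded by $M$. We also need the Hoffmann-J{\o}rgensen inequality \cite[Theorem 6.20]{LT}: for independent centered processes $Z_i$, the supremum norm and $\ell\geq1$,
\begin{equation}\label{eq:HJ}
\Big(\E\Big\|\sum_iZ_i\Big\|^\ell\Big)^{1/\ell}\leq C_\ell\Big[\E\Big\|\sum_iZ_i\Big\|+\big(\E\max_i\|Z_i\|^\ell\big)^{1/\ell}\Big].
\end{equation}

The next three results are proved in Section \ref{sec:remaining}. The first collects classical bounds in the form that we need.

\begin{lemma}\label{lem:classical}
Let $\cH\ni0$ have an envelope $F$ with $\nm FP\leq1$ and satisfy (U), relative to $F$, or (B). Put $\tau=\nm FP$ under (U) and $\tau=1$ under (B). Then
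\begin{equation}\label{eq:global}
R_m(\cH,\infty)\lesssim\sqrt m\,\nm FP^{1-\alpha/2}.
\end{equation}
If moreover $\abs h\leq M$ for all $h\in\cH$, then for all $r>0$,
\begin{equation}\label{eq:local}
R_m(\cH,r)\lesssim\sqrt m\,r^{1-\alpha/2}+M(m\tau^2/M^2)^{1/\gamma}.
\end{equation}
\end{lemma}

The second result describes how the remainder in \eqref{eq:local} depends on the truncation level when the envelope has $q$ moments. If $q=\infty$, or if we work under (U) and $q>\gamma$, put $D(m,M)=m^{1/\gamma}$. In all other cases let $a=q$ under (U) and $a=2$ under (B), so that
\begin{equation}\label{eq:identity}
a\leq\gamma,\qquad q+b-a=b\gamma,
\end{equation}
and put, for $1\leq M\leq\infty$,
\begin{equation}\label{eq:D}
D(m,M)=H(m/H^a)^{1/\gamma},\qquad H=M\wedge m^{1/(q+b)}.
\end{equation}
By \eqref{eq:identity}, this equals the minimum of $M^{1-a/\gamma}m^{1/\gamma}$ and $m^{(1+b)/(q+b)}$. We set $D(0,M)=0$. In every case,
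\begin{equation}\label{eq:Dlower}
D(m,M)\geq M\wedge m^{1/q}\geq1\qquad(m\geq1).
\end{equation}
Indeed, in \eqref{eq:D} we have $m\geq H^a$, so $D\geq M$ if $H=M$; otherwise $D=m^{(1+b)/(q+b)}\geq m^{1/q}$.

\begin{proposition}\label{prop:local}
Under Assumption \ref{as:A}, for all $m\geq1$, $1\leq M\leq\infty$ and $r>0$,
\[
R_m(T_M\cG,r)\lesssim\sqrt m\,r^{1-\alpha/2}+D(m,M).
\]
\end{proposition}

The third result compares the population and empirical norms.

\begin{proposition}\label{prop:norms}
Under Assumption \ref{as:A}, the nonnegative variables
\[
V_M=\sup_{g\in\cG}\big(\nm{T_Mg}P-2\nm g{\Prob_n}\big)
\]
satisfy $(\E V_M^2)^{1/2}\lesssim(M^2/n)^{1/(2+\alpha)}$ for $1\leq M<\infty$, and $\E V_\infty\lesssim\Delta_n$.
\end{proposition}

\subsection{Proof of Theorem \ref{thm:mult}}
By homogeneity we may assume $\abs{\bm\xi}_{p,1}=1$, which implies $\max_i\abs{\xi_i}\leq n^{1/p}$. Write $\delta=\delta_n$.

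\medskip
\noindent\textbf{(Step 1: layers).}
Let $\cT=\{1,2,4,\ldots\}\cap[1,2n^{1/p})$, and let $t_i$ be the smallest $t\in\cT$ with $\abs{\xi_i}\leq t$. Put
\[
m_t=\#\{i:t_i=t\},\qquad\theta_t=t(m_t/n)^{1/p}.
\]
We have $\theta_1\leq1$. For $t\geq2$, the interval $(t/4,t/2)$ contributes at least $\theta_t/4$ to the integral defining $\abs{\bm\xi}_{p,1}$. Hence $\sum_t\theta_t\leq5$. It follows that, for $\mu\geq1$, $\nu>0$ and $1\leq x\leq y$,
\begin{equation}\label{eq:sum}
\sum_{t\in\cT\cap[x,y]}t^\mu m_t^\nu\leq C_{\mu,\nu,p}\max_{t\in\{x,y\}}t^\mu(n/t^p)^\nu.
\end{equation}
To verify this, write the summand as $n^\nu t^{\mu-p\nu}\theta_t^{p\nu}$. If $\mu\neq p\nu$, the sum is dominated by a geometric series. If $\mu=p\nu$, use $\sum_t\theta_t^\mu\leq5^\mu$.

\medskip
\noindent\textbf{(Step 2: the case $p\leq2$).}
Write $\sum_i\xi_ig(X_i)=\sum_i\xi_i(g(X_i)-Pg)+n\bar\xi_nPg$. Applying \eqref{eq:sym} and \eqref{eq:global} to each layer gives
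\[
\E\sup_{g\in\cG}\Big|\sum_i\xi_i(g(X_i)-Pg)\Big|\lesssim\sum_tt\sqrt{m_t}\leq\sum_ttm_t^{1/p}\leq5n\delta^2.
\]
Also $\abs{Pg}\leq\nm g{\Prob_n}+\sup_{g'\in\cG}\abs{(\Prob_n-P)g'}$, and the last supremum has mean $\lesssim n^{-1/2}\leq\delta$. This proves \eqref{eq:mult}. From now on $p>2$.

\medskip
\noindent\textbf{(Step 3: truncation at the size of the multiplier).}
Replace $\cG$ by its star hull. It then suffices to prove
\begin{equation}\label{eq:goal}
\E\sup_{g\in\cG:\nm g{\Prob_n}\leq\delta}\Big|\frac1n\sum_i\xi_ig(X_i)\Big|\lesssim\delta^2+\delta\abs{\bar\xi_n}.
\end{equation}
Define a centered process and a deterministic measure of size by
\[
Z(g)=\sum_i\xi_i\big(T_{t_i}g(X_i)-PT_{t_i}g\big),\qquad
\Lambda(g)=\max_{t\in\cT}t^{-(p-1)/2}\nm{T_tg}P.
\]
We have the identity
\[
\sum_i\xi_ig(X_i)=Z(g)+\sum_i\xi_i(g-T_{t_i}g)(X_i)+\sum_i\xi_iP(T_{t_i}g-T_1g)+n\bar\xi_nPT_1g.
\]
Since $\abs{x-T_tx}\leq x^2/t$, the second term on the right is at most $n\nm g{\Prob_n}^2$ in absolute value. The same inequality gives $\abs{T_tg-T_1g}\leq(T_tg)^2$, so the third term is at most
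\[
\sum_ttm_t\nm{T_tg}P^2\leq\Lambda(g)^2\sum_tt^pm_t\leq5^pn\Lambda(g)^2.
\]
Therefore
\begin{equation}\label{eq:decomp}
\Big|\frac1n\sum_i\xi_ig(X_i)\Big|\leq\frac{\abs{Z(g)}}n+\nm g{\Prob_n}^2+5^p\Lambda(g)^2+\abs{\bar\xi_n}\Lambda(g).
\end{equation}

\medskip
\noindent\textbf{(Step 4: the empirical norm controls $\Lambda$).}
Let $V=\sum_{t\in\cT}t^{-(p-1)/2}V_t$. We claim that
\begin{equation}\label{eq:V}
\Lambda(g)\leq2\nm g{\Prob_n}+V\quad\text{for all }g\in\cG,\qquad(\E V^2)^{1/2}\lesssim r_n.
\end{equation}
The first assertion follows from the definition of $V_t$. For the second, Proposition \ref{prop:norms} gives
\[
(\E V^2)^{1/2}\lesssim n^{-1/(2+\alpha)}\sum_{t\in\cT}t^\beta,\qquad\beta=\frac2{2+\alpha}-\frac{p-1}2.
\]
If $\beta<0$, this is $\lesssim n^{-1/(2+\alpha)}$. If $\beta>0$, it is $\lesssim n^{-(p-1)/(2p)}n^{(2/p-1)/(2+\alpha)}\leq r_n$, because $p>2$. If $\beta=0$, then $p=1+4/(2+\alpha)<\gamma$, so $r_n$ exceeds $n^{-1/(2+\alpha)}$ by a power of $n$, which absorbs the factor $\#\cT\lesssim\log(2n)$.

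\medskip
\noindent\textbf{(Step 5: the truncated process).}
If $\Lambda(g)\leq r$, then $\nm{T_tg}P\leq t^{(p-1)/2}r$ for each $t\in\cT$. By \eqref{eq:sym} and Proposition \ref{prop:local}, applied layer by layer,
\begin{equation}\label{eq:Z}
\E\sup_{\Lambda(g)\leq r}\abs{Z(g)}\lesssim r^{1-\alpha/2}\sum_tt^{1+(p-1)(2-\alpha)/4}\sqrt{m_t}+\sum_ttD(m_t,t).
\end{equation}
By \eqref{eq:sum} on $[1,2n^{1/p}]$, the first sum is at most a constant multiple of
\[
\sqrt n\vee n^{\frac1p+(1-\frac1p)\frac{2-\alpha}4}=nr_n^{1+\alpha/2}.
\]
For the second sum we claim that
\begin{equation}\label{eq:Dsum}
\sum_ttD(m_t,t)\lesssim n\delta^2.
\end{equation}
When $D(m,M)=m^{1/\gamma}$, \eqref{eq:sum} gives the bound $n^{1/\gamma}\vee n^{1/p}$. When $D$ is given by \eqref{eq:D}, split the sum at $t_*=n^{1/(p+q+b)}$, for which $n/t_*^p=t_*^{q+b}$. By \eqref{eq:sum} and \eqref{eq:identity},
\[
\sum_{t\leq t_*}t^{2-a/\gamma}m_t^{1/\gamma}\lesssim n^{1/\gamma}\vee t_*^{2+b},\qquad
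\sum_{t>t_*}tm_t^{(1+b)/(q+b)}\lesssim t_*^{2+b}\vee n^{1/p}.
\]
Since $t_*^{2+b}=ns_n(p)^2$, this proves \eqref{eq:Dsum}.

The left side of \eqref{eq:Z} is thus $\lesssim n\delta^{1+\alpha/2}r^{1-\alpha/2}$ for all $r\geq\delta$. Taking $r=2^j\delta$ and summing over $j\geq0$, we find that
\[
W=\sup_{g\in\cG}\frac{\abs{Z(g)}}{n(\delta\vee\Lambda(g))}
\qquad\text{satisfies}\qquad
\E W\lesssim\delta\sum_{j\geq0}2^{-j\alpha/2}\lesssim\delta.
\]
The $i$-th summand of $Z(g)$ is bounded by $t_i\{(G(X_i)\wedge t_i)+1\}$. The maximum of these bounds over a nonempty layer $t$ has $L_2$ norm at most $t\{(m_t^{1/q}\wedge t)+1\}\leq2tD(m_t,t)$, by \eqref{eq:Dlower}. By \eqref{eq:Dsum}, the maximum over all $i$ has $L_2$ norm $\lesssim n\delta^2$. Now \eqref{eq:HJ} yields $(\E W^2)^{1/2}\lesssim\delta$.

\medskip
\noindent\textbf{(Step 6: conclusion).}
Put $U=2\delta+V$. If $\nm g{\Prob_n}\leq\delta$, then $\delta\vee\Lambda(g)\leq U$ by \eqref{eq:V}, and the right side of \eqref{eq:decomp} is $\lesssim WU+U^2+\abs{\bar\xi_n}U$. Both $U$ and $W$ have $L_2$ norm $\lesssim\delta$, so the Cauchy--Schwarz inequality gives \eqref{eq:goal}.\qed

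\subsection{Proof of Theorem \ref{thm:upper}}
Let $x=\nm{\hat g}{\Prob_n}$. By \eqref{eq:basic}, $x^2\leq2S(\bm\xi)(\delta_n\vee x)$, and so $x\leq\delta_n\vee2S(\bm\xi)$. Conditioning on $\bm\xi$ and applying Theorem \ref{thm:mult} bounds $\E x$ as claimed. Next,
\[
P\abs{\hat g}\leq x+\sup_{g\in\cG}\big|(\Prob_n-P)\abs g\big|,\qquad\nm{\hat g}P\leq2x+V_\infty.
\]
The supremum has mean $\lesssim n^{-1/2}$ by \eqref{eq:global}, and $\E V_\infty\lesssim\Delta_n$ by Proposition \ref{prop:norms}. This proves \eqref{eq:emp} and \eqref{eq:pop}. For independent centered errors, symmetrization gives
\[
\E\abs{\bar\xi_n}\leq\frac2n\E\Big(\sum_i\xi_i^2\Big)^{1/2}\leq2n^{-1+1/(p\wedge2)}\E\abs{\bm\xi}_{p,1}\leq2\sigma r_n.
\]

Finally, suppose that $Pg=0$ for all $g\in\cG$. The vector $\bm\xi'=(\xi_i-\bar\xi_n)_{i\leq n}$ has average zero, and $\abs{\bm\xi'}_{p,1}\leq\abs{\bm\xi}_{p,1}+\abs{\bar\xi_n}\leq2\abs{\bm\xi}_{p,1}$. Hence $\E S(\bm\xi')\lesssim\sigma\delta_n$. Moreover,
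\[
\frac1n\sum_i\xi_ig(X_i)=\frac1n\sum_i\xi_i'g(X_i)+\bar\xi_n(\Prob_n-P)g.
\]
Since $D(n,\infty)\leq n\Delta_n^2$, Proposition \ref{prop:local} and the dyadic summation of Step 5 above show that
\[
W'=\sup_{g\in\cG}\frac{\abs{(\Prob_n-P)g}}{\Delta_n\vee\nm gP}\qquad\text{satisfies}\qquad\E W'\lesssim\Delta_n.
\]
If $x>\Delta_n+V_\infty$, then $\Delta_n\vee\nm{\hat g}P\leq3x$, and \eqref{eq:basic} gives $x\leq2S(\bm\xi')+6\abs{\bar\xi_n}W'$. The variables $\bar\xi_n$ and $W'$ are independent and $\E\abs{\bar\xi_n}\leq\sigma$. Thus $\E x\lesssim\sigma\Delta_n$, and the same bound follows for $\E\nm{\hat g}P$.\qed

\subsection{Proof of Theorem \ref{thm:lower}}
For (a) and (b) we use Assouad's method (cf.\ \cite{Tsy}) in the following form. The class is indexed by $\omega=(\omega_1,\ldots,\omega_k)$. The coordinates are independent under a prior, and $\omega_j$ determines $f_\omega$ on the $j$-th of $k$ disjoint blocks of $[0,1]$. Call a block \emph{bad} if it contributes at least $w^2$ to the squared loss of $\tilde f$. If each block is bad with probability at least $c_0$, the number $B\leq k$ of bad blocks satisfies $\E\sqrt B\geq\E B/\sqrt k\geq c_0\sqrt k$. The Bayes risk is then at least $c_0w\sqrt k$.

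Let $H>0$, and let $k,J$ be positive integers with $kJ\leq n$. Take disjoint intervals $I_{jl}$, $1\leq j\leq k$, $1\leq l\leq J$, of length $1/n$, which we call cells, and let $I_{j0}=\emptyset$. Block $j$ is $\bigcup_lI_{jl}$. Define
\begin{equation}\label{eq:spikes}
f_\omega=H\sum_{j=1}^k\ind_{I_{j\omega_j}},\quad\omega\in\{0,\ldots,J\}^k,\qquad G=H\sum_{j,l}\ind_{I_{jl}}.
\end{equation}

\begin{lemma}\label{lem:spikes}
Let $\cF=\{f_\omega\}$ and $f_0\in\cF$. Then $G$ is an envelope of $\cF-f_0$. This class satisfies (U) if $k=1$, and (B) if $k\leq\nm GP^{-\alpha}$, with $A$ depending only on $\alpha$.
\end{lemma}

The proof is in Section \ref{sec:remaining}. For $q<\infty$ and $u\in\{0,p\}$ choose
\[
H=n^{1/(u+q+b)},\qquad k=\lfloor H^b\rfloor,\qquad J=\lfloor H^u\rfloor.
\]
Then $kJ/n\leq H^{-q}$, so $\nm G{P,q}\leq1$ and $\nm GP\leq H^{1-q/2}$. Under (U) we have $k=1$, and under (B) we have $k\leq H^b\leq\nm GP^{-\alpha}$. Lemma \ref{lem:spikes} therefore gives Assumption \ref{as:A}. Take $w=H/(2\sqrt n)$, so that $w\sqrt k\geq s_n(u)/(2\sqrt2)$. Under the prior, let $\omega_j=0$ with probability $1/2$, and let each other value have probability $1/(2J)$.

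\medskip
\noindent\textbf{(Step 1: the term $s_n(p)$).}
Take $u=p$ and $\pi=1/(2J)$. Let the errors equal $H$ and $-H$ with probability $\pi/2$ each, and $0$ otherwise. Then $\nm{\xi_1}{p,1}=H\pi^{1/p}\leq1$.

Fix a block $j$, and condition on all covariates and on the responses outside this block. Let $N$ be the number of covariates in the block, and let $L$ be the number of them that are alone in their cell. For such an isolated $X_i$, let $E_i$ be the event that $Y_i=H$ and all other responses in the block vanish. It can occur in the following two ways.
\begin{itemize}
\item We have $\omega_j=0$, $\xi_i=H$, and the other errors in the block vanish. This has probability $\frac\pi4(1-\pi)^{N-1}$, and then $f_\omega(X_i)=0$.
\item The coordinate $\omega_j$ selects the cell of $X_i$, and all errors in the block vanish. This has probability $\pi(1-\pi)^N$, and then $f_\omega(X_i)=H$.
\end{itemize}
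The data are identical in the two cases, so $\abs{\tilde f(X_i)-f_\omega(X_i)}\geq H/2$ in at least one of them. The events $E_i$ are disjoint. Block $j$ is therefore bad for the empirical loss with probability at least
\[
\frac\pi4\,\E\big[L(1-\pi)^N\big]=\frac{\pi J}4(1-\pi)\Big(1-\frac{1+\pi(J-1)}n\Big)^{n-1}\geq\frac1{16}\Big(1-\frac3{2n}\Big)^{n-1}.
\]
The right side is bounded away from zero for $n\geq2$.

\medskip
\noindent\textbf{(Step 2: the term $s_n(0)$).}
Take $u=0$, so that $J=1$, and let the errors be zero. With probability $(1-1/n)^n\geq1/4$, block $j$ contains no covariate. The data are then independent of $\omega_j$, and the two candidates on the block are at $L_2(P)$ distance $2w$. Hence the block is bad for the population loss with probability at least $1/8$.

\medskip
\noindent\textbf{(Step 3: the entropy term).}
Now let $H=n^{-1/(2+\alpha)}$ and $k=\lfloor n^{1/\gamma}\rfloor$, and split $[0,1]$ into $k$ equal blocks. Let $\cF$ consist of the $2^k$ functions that equal $0$ or $H$ on each block, with the uniform prior and $G\equiv1$. Both entropies vanish for $\epsilon\geq H$, and are at most $k\leq\epsilon^{-\alpha}$ for $\epsilon<H$. Take centered Gaussian errors with $\nm{\xi_1}{p,1}=1$.

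By the Paley--Zygmund and Markov inequalities, the number $N$ of covariates in a given block lies in $[n/(2k),16n/k]$ with probability at least $1/16$. On this event $NH^2\leq32$, so every test between the two candidates on the block errs with probability bounded below in terms of $p$. On the same event their squared distance is at least $H^2/(2k)$ in either norm. Consider the test that picks the candidate nearer to $\tilde f$. Whenever it errs, the block is bad with $w^2=H^2/(8k)$. Both risks are thus at least $cH$. Choosing the harder of this pair and the pair from Step 1 or Step 2 proves (a) and (b).

\medskip
\noindent\textbf{(Step 4: the noise term).}
Split $[0,1]$ into $n$ equal cells $I_l$, and put $\eta=n^{-1/2+1/(2p)}$. Let $\cF$ consist of $f_0=0$ and the functions $f_l=\eta+(1-\eta)\ind_{I_l}$, $1\leq l\leq n$. By Lemma \ref{lem:spikes} with $k=H=1$ and $J=n$, both (U) and (B) hold with $G\equiv1$. Let the errors equal $\pm n^{1/p}$ with probability $1/(2n)$ each, and $0$ otherwise, so that $\nm{\xi_1}{p,1}=1$.

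With probability at least $1/(2e^2)$, exactly one error is nonzero, it is positive, and its covariate is alone in its cell $I_l$. The residual sum of squares of $0$ then exceeds that of $f_l$ by
\[
2n^{1/p}-1-(n-1)\eta^2=n^{1/p}-1+\eta^2>0.
\]
On this event every LSE is nonzero, and hence at least $\eta$ everywhere. This proves (c). The last assertion of the theorem follows from (a)--(c) and Theorem \ref{thm:upper}.\qed

\section{Remaining proofs}\label{sec:remaining}

\subsection{Proof of Lemma \ref{lem:classical}}
Under (U) we follow the argument of \cite{GK,vdVW11}. Let $\hat r=\sup_{h\in\cH(r)}\nm h{\Prob_m}\leq\nm F{\Prob_m}$. Given the covariates, Dudley's entropy integral bounds the Rademacher average by a constant multiple of $\sqrt m\,\nm F{\Prob_m}^{\alpha/2}\hat r^{1-\alpha/2}$. This gives \eqref{eq:global}. Since $\E\hat r^2\leq r^2+K_m(\cH,r)$, H\"older's inequality also gives
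\begin{equation}\label{eq:dudley}
R_m(\cH,r)\lesssim\sqrt m\,\nm FP^{\alpha/2}\big(r^2+K_m(\cH,r)\big)^{(2-\alpha)/4}.
\end{equation}
If $\cH$ is bounded by $M$, then by \eqref{eq:con} the quantity $R=R_m(\cH,r)$ satisfies
\[
R\lesssim\sqrt m\,r^{1-\alpha/2}+(m\tau^2)^{\alpha/4}(MR)^{(2-\alpha)/4}.
\]
Solving for $R$ gives \eqref{eq:local}.

Under (B), let $\mathcal J(r)=\int_0^r(1+\log\cN_{[\,]}(\epsilon,\cH,L_2(P)))^{1/2}\,d\epsilon$, which is $\lesssim r^{1-\alpha/2}$ for $r\leq1$. Theorem 2.14.2 and Lemma 3.4.2 of \cite{vdVW} state, respectively, that
\begin{align*}
\E\sup_{h\in\cH}m\abs{(\Prob_m-P)h}&\lesssim\sqrt m\,\mathcal J(\nm FP),\\
\E\sup_{h\in\cH(r)}m\abs{(\Prob_m-P)h}&\lesssim\sqrt m\,\mathcal J(r)+M\mathcal J(r)^2/r^2,
\end{align*}
the latter for classes bounded by $M$. Passing to Rademacher averages costs a factor $2$ and an additive term $\sqrt m\sup_h\abs{Ph}$. We obtain \eqref{eq:global}, and $R_m(\cH,r)\lesssim\sqrt m\,r^{1-\alpha/2}+Mr^{-\alpha}$ for $r\leq1$. Let $\rho=(M^2/m)^{1/(2+\alpha)}$, so that
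\begin{equation}\label{eq:rho}
\sqrt m\,\rho^{1-\alpha/2}=M\rho^{-\alpha}=M(m/M^2)^{1/\gamma}.
\end{equation}
To get \eqref{eq:local}, apply the last bound at radius $r\vee\rho$ if $r\vee\rho\leq1$, and apply \eqref{eq:global} otherwise.\qed

\subsection{Proof of Proposition \ref{prop:local}}
Under (U) we need a bound on the quadratic process that is sharper than \eqref{eq:con}. It removes the logarithms that would otherwise appear at $q=\gamma$ and $q=2\gamma$. The idea of passing from fat-shattering dimensions to sup-norm covers, in order to localize a squared class, is taken from Srebro, Sridharan and Tewari \cite{SST}. We apply it on blocks of the sample sorted by the envelope.

\begin{lemma}\label{lem:quad}
Let $\cH\ni0$ satisfy (U) with an envelope $F\in L_\ell(P)$, where $2\leq\ell<\infty$, and let $\rho=m^{-1/2+1/\ell}\nm F{P,\ell}$. Then $K_m(\cH,r)\leq C_{\alpha,A,\ell}\,\rho(r+\rho)$ for all $r>0$.
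\end{lemma}

\begin{proof}
Points $x_1,\ldots,x_v$ are $\eta$-shattered by a class if there are levels $z_1,\ldots,z_v$ such that, for every choice of signs $e_i\in\{-1,1\}$, some member $h$ satisfies $e_i(h(x_i)-z_i)\geq\eta$ for all $i$. We use the following theorem of Alon, Ben-David, Cesa-Bianchi and Haussler \cite{ABCH}; see also \cite[Theorem 12.8]{AB}. There are absolute constants $c,C>0$ such that a class of $[-1,1]$-valued functions on $k$ points, whose $c\epsilon$-shattered sets have at most $v$ elements, has sup-norm entropy at most $C(1+v)\log^2(2k/\epsilon)$ at scale $\epsilon\in(0,1]$.

Consider $k$ points at which $F\leq L$, and restrict $\cH/L$ to them. Suppose that $v$ of the points are $\eta$-shattered. By the Varshamov--Gilbert bound, there are at least $e^{v/8}$ sign patterns that differ pairwise in at least $v/4$ places. The corresponding functions are $\eta$-separated in $L_2$ of the uniform law on these $v$ points, so (U) gives $v\lesssim\eta^{-\alpha}$. On the $k$ points we therefore have
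\begin{equation}\label{eq:supcover}
\log\cN(\epsilon L,\cH,\ell_\infty)\lesssim\epsilon^{-\alpha}\log^2(2k/\epsilon),\qquad0<\epsilon\leq1.
\end{equation}

Now condition on the covariates, and let $\hat r=\sup_{h\in\cH(r)}\nm h{\Prob_m}$. Let $I$ be a set of at most $k$ indices with $F(X_i)\leq L$ for $i\in I$. For $h,h'\in\cH(r)$,
\[
\Big(\sum_{i\in I}(h^2-h'^2)^2(X_i)\Big)^{1/2}\leq2\sqrt m\,\hat r\max_{i\in I}\abs{(h-h')(X_i)}.
\]
Dudley's integral and \eqref{eq:supcover} give
\[
\E_\epsilon\sup_{h\in\cH(r)}\Big|\sum_{i\in I}\epsilon_ih^2(X_i)\Big|\lesssim\sqrt m\,\hat rL\int_0^1x^{-\alpha/2}\log\frac{2k}x\,dx\lesssim\sqrt m\,\hat rL\log(2k).
\]
Rank the observations by decreasing $F(X_i)$, and let $\Gamma=(\sum_{i\leq m}F(X_i)^\ell)^{1/\ell}$. For the ranks in $[2^j,2^{j+1})$ we may take $k=2^j$ and $L=2^{-j/\ell}\Gamma$. Summing over $j\geq0$ bounds the Rademacher average over the whole sample by $C\sqrt m\,\hat r\,\Gamma$. By Jensen's inequality, $(\E\Gamma^2)^{1/2}\leq m^{1/\ell}\nm F{P,\ell}$. Symmetrization and the Cauchy--Schwarz inequality now yield
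\[
K_m(\cH,r)\leq C\rho\,(\E\hat r^2)^{1/2}\leq C\rho\,\big(r^2+K_m(\cH,r)\big)^{1/2}.
\]
Since $K_m(\cH,r)\leq2PF^2<\infty$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:local}]
For $q=\infty$ the class is bounded by $1$ almost everywhere, and \eqref{eq:local} applies. Under (U), the case $q>\gamma$ follows from the case $q=\gamma$, which has the same $D$. We may therefore assume that $D=D(m,M)$ and $H$ are given by \eqref{eq:D}. The moment condition gives
\begin{equation}\label{eq:tail}
\nm{G\ind_{\{G>H\}}}P\leq H^{1-q/2},\qquad PG\ind_{\{G>H\}}\leq H^{1-q}.
\end{equation}

Suppose first that we work under (B), or under (U) with $q=2$. In both cases $a=2$ and $b=\alpha(q-2)/2$. If $H=M$, the claim is \eqref{eq:local}. Otherwise $m=H^{q+b}$ and $D=H^{1+b}$, and we write $T_Mg=T_Hg+(T_Mg-T_Hg)$. The first part is covered by \eqref{eq:local}, since $\nm{T_Hg}P\leq\nm{T_Mg}P$. The second part has envelope $G\ind_{\{G>H\}}$. By \eqref{eq:global} and \eqref{eq:tail}, its contribution is
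\[
\lesssim\sqrt m\,H^{(1-q/2)(1-\alpha/2)}=H^{1+b}.
\]

It remains to treat (U) with $2<q\leq\gamma$. Here $D=H(m/H^q)^{1/\gamma}$ and $m\geq H^q$. We split the sample space according to the size of $G$, and note that restricting a function to a set does not increase its norm.

Consider the set $\{G>H\}$. If $H=M$, then \eqref{eq:local} with $\tau\leq H^{1-q/2}$ bounds its contribution by a constant multiple of $\sqrt m\,r^{1-\alpha/2}+D$. If $H=m^{1/q}$, its contribution is at most $mPG\ind_{\{G>H\}}\leq H=D$.

Partition $\{G\leq H\}$ into $E_1=\{G\leq1\}$ and the sets $E_L=\{L/2<G\leq L\wedge H\}$ for $L=2,4,\ldots$ with $L<2H$. We have $\nm{G\ind_{E_L}}{P,\ell}\lesssim L^{1-q/\ell}$ for $\ell\geq2$. Apply \eqref{eq:dudley} and Lemma \ref{lem:quad} with $\ell=4\gamma$. The contribution of $E_L$ is at most a constant multiple of
\begin{align*}
&\sqrt m\,L^{(1-q/2)\alpha/2}\big(r+m^{-1/2+1/\ell}L^{1-q/\ell}\big)^{1-\alpha/2}\\
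&\qquad\leq\sqrt m\,r^{1-\alpha/2}L^{-\alpha(q-2)/4}+L(m/L^q)^\kappa,
\end{align*}
where
\[
\kappa=\frac\alpha4+\frac{1-\alpha/2}{4\gamma}<\frac\alpha4+\frac{1-\alpha/2}{2\gamma}=\frac1\gamma.
\]
The first terms sum to $\lesssim\sqrt m\,r^{1-\alpha/2}$ because $q>2$. The second terms sum to $\lesssim H(m/H^q)^\kappa\leq D$ because $q\kappa<1$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:norms}}
Let $\cH\ni0$ be bounded by $M$. Suppose that $\rho\geq M/\sqrt n$ and that $K_n(\cH,r)\lesssim\rho r$ for all $r\geq\rho$. We first show that
\begin{equation}\label{eq:compare}
V(\cH)=\sup_{h\in\cH}\big(\nm hP-2\nm h{\Prob_n}\big)\qquad\text{satisfies}\qquad\E V(\cH)^2\lesssim\rho^2.
\end{equation}
By \eqref{eq:HJ}, the variable $\sup_{h\in\cH(r)}\abs{(\Prob_n-P)h^2}$ has $L_4$ norm $\lesssim\rho r+M^2/n\lesssim\rho r$ for $r\geq\rho$. If $V(\cH)>x\geq\rho$, some $h$ has $\nm h{\Prob_n}<\nm hP/2$ and $2^{j-1}x<\nm hP\leq2^jx$ for some $j\geq1$. Then $(P-\Prob_n)h^2\geq\frac3{16}(2^jx)^2$. Markov's inequality gives
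\[
\Prob(V(\cH)>x)\lesssim\sum_{j\geq1}\Big(\frac\rho{2^jx}\Big)^4\lesssim(\rho/x)^4,
\]
and \eqref{eq:compare} follows by integration.

Note that $V_M\leq V(T_M\cG)$. Let $\rho=(M^2/n)^{1/(2+\alpha)}$. If $M^2>n$, then $V_M\leq1\leq\rho$. Otherwise $\rho\geq M/\sqrt n$, and \eqref{eq:con}, \eqref{eq:local} and \eqref{eq:rho} give
\[
K_n(T_M\cG,r)\lesssim Mn^{-1/2}r^{1-\alpha/2}=\rho^{1+\alpha/2}r^{1-\alpha/2}\leq\rho r\qquad(r\geq\rho).
\]
This proves the bound for finite $M$. It also settles the case $q=\infty$, where $V_\infty=V_1$.

For $q<\infty$ let $H=n^{1/(q+b)}$, so that $s_n(0)=H^{1-q/2}$. By \eqref{eq:tail}, $V_\infty\leq V_H+s_n(0)$. Under (B) we have $(H^2/n)^{1/(2+\alpha)}=s_n(0)$, and the bound just proved applies. Under (U) we have $s_n(0)=H/\sqrt n$, and Lemma \ref{lem:quad} with $\ell=q$ lets us apply \eqref{eq:compare} to $T_H\cG$ with $\rho=s_n(0)$. In both cases $\E V_\infty\lesssim s_n(0)$.\qed

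\subsection{Proof of Lemma \ref{lem:spikes}}
Every $f_\omega$ lies between $0$ and $G$, so $G$ is an envelope of $\cF-f_0$. Translation does not affect covering or bracketing numbers, so we may work with $\cF$.

Let $k=1$. The functions $f_\omega$ then have disjoint supports, and at most $\epsilon^{-2}$ of them satisfy $\nm{f_\omega}Q>\epsilon\nm GQ$. The covering number is at most $1+\epsilon^{-2}$, which gives (U).

For (B), let $\epsilon_0=\nm GP$. If $\epsilon\geq\epsilon_0$, the bracket $[0,G]$ suffices. Otherwise put $\eta=(\epsilon/\epsilon_0)^2<1$. If $\eta J<1$, the class has only $(J+1)^k\leq(2/\eta)^k$ members. If $\eta J\geq1$, divide the cells of each block into at most $3/\eta$ groups of at most $\eta J$ cells. For each choice of one group per block, with union $E$, the bracket $[0,H\ind_E]$ has size at most $\sqrt\eta\,\epsilon_0=\epsilon$, and these brackets cover $\cF$. In both cases
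\[
\log\cN_{[\,]}(\epsilon,\cF,L_2(P))\leq k\log(3\epsilon_0^2/\epsilon^2)\leq C_\alpha\,\epsilon_0^{-\alpha}(\epsilon_0/\epsilon)^\alpha=C_\alpha\epsilon^{-\alpha},
\]
which is (B).\qed

\end{document}
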